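\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cause}{\mathcal{C}}
\newcommand{\Fbar}{\bar F}
\newcommand{\Gbar}{\bar G}
\newcommand{\Hbar}{\bar H}
\newcommand{\Fk}{F^{(k)}}
\newcommand{\Fbark}{\bar F^{(k)}}
\newcommand{\Fnk}{F_n^{(k)}}
\newcommand{\Fbarnk}{\bar F_n^{(k)}}
\newcommand{\gamhat}{\widehat\gamma_{n,k}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\begin{document}

\begin{center}
{\Large\sc A short proof of asymptotic normality for censored data with heavy tails under competing risks}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\bf Abstract}\\[0.3cm]
\parbox{12cm}{This paper gives a short proof of the central limit theorem of Worms and Worms (2018) for their estimator of a cause-specific extreme value index, under random censoring and competing risks. The proof rests on one finite-sample inequality, valid for general Aalen-Johansen integrals: the error in their approximation by a sum of independent terms is controlled by a Lyapunov ratio. The theorem is obtained in full. The effective sample size only has to tend to infinity, instead of growing like a power of $n$.}
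\end{center}

\section{Introduction}

Lifetime data are often incomplete in two ways at once. Follow-up may stop before the failure is seen, and the failure may have one of several mutually exclusive causes. A machine, for example, may be withdrawn from a test while still running, or may break down because of a part other than the one under study. Withdrawal can reasonably be taken independent of the lifetime, but the competing causes usually depend on one another. We are concerned with very long lifetimes ending in one given cause.

Formally, let $X\geq 0$ be a lifetime, $\cause\in\{1,\ldots,K\}$ its cause, and $C\geq 0$ a censoring time independent of $(X,\cause)$. The distribution functions $F$ of $X$ and $G$ of $C$ are continuous. The data are $n$ independent copies $(Z_i,\delta_i,\xi_i)$ of
\[
Z=\min(X,C),\qquad \delta=\bI_{X\leq C},\qquad \xi=\delta\,\cause .
\]
We write $\Fbar=1-F$, $\Gbar=1-G$, and $\Hbar=1-H=\Fbar\Gbar$ for the survival function of $Z$.

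For a fixed cause $k$, the quantities of interest are the cumulative incidence function and its tail,
\[
\Fk(t)=\bP(X\leq t,\ \cause=k),\qquad \Fbark(t)=\bP(X>t,\ \cause=k).
\]
Let $Y(s)=\sum_i\bI_{Z_i\geq s}$ be the number of items at risk, and let
\[
\Fbar_n(s)=\prod_{Z_i\leq s}\Big(1-\frac{\delta_i}{Y(Z_i)}\Big),\qquad
\Gbar_n(s)=\prod_{Z_i\leq s}\Big(1-\frac{1-\delta_i}{Y(Z_i)}\Big)
\]
be the Kaplan-Meier estimators of $\Fbar$ and $\Gbar$. The estimators of Aalen and Johansen (1978) are
\[
\Fnk(t)=\sum_{Z_i\leq t}\frac{\bI_{\xi_i=k}}{n\Gbar_n(Z_i^-)},\qquad
\Fbarnk(t)=\sum_{Z_i>t}\frac{\bI_{\xi_i=k}}{n\Gbar_n(Z_i^-)} .
\]

All tails are assumed heavy. In the notation of Definition \ref{defRV} of the Appendix,
\begin{equation}\label{ordre1}
\Fbar^{(j)}\in RV_{-1/\gamma_j}\quad(1\leq j\leq K)\qquad\mbox{and}\qquad \Gbar\in RV_{-1/\gamma_C}
\end{equation}
for positive $\gamma_1,\ldots,\gamma_K,\gamma_C$. Hence $\Fbar\in RV_{-1/\gamma_F}$ with $\gamma_F=\max_j\gamma_j$.

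Estimators of $\gamma_F$ go back to Beirlant et al.\ (2007), Einmahl et al.\ (2008) and Worms and Worms (2014). For the cause-specific index $\gamma_k$, Worms and Worms (2018) introduced the Hill-type statistic
\[
\gamhat=\frac1{\Fbarnk(t_n)}\int_{t_n}^{\infty}\log(u/t_n)\,d\Fnk(u),
\]
where $t_n$ is a deterministic threshold (we set $\gamhat=0$ if the denominator vanishes). They proved its asymptotic normality by adapting the expansion of Stute (1995) and Suzukawa (2002). Most of their proof is spent on the remainders of this expansion, among which are U-statistics of orders two and three whose kernels need not be square-integrable.

We know of no other proof under competing risks. For $K=1$ and a random threshold, Beirlant et al.\ (2019) use exponential representations of log-spacings in a Hall-type model, and Bladt and Rodionov (2023) use the U-statistic method. Bladt and {\O}hlenschl{\ae}ger (2024) give a shorter derivation by empirical processes, under different assumptions, but rely on Bladt and Rodionov for the far tail. Necir et al.\ (2026) treat a modified estimator, from which the largest observations are removed, by weighted Gaussian approximation.

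Our argument belongs to the martingale approach of Gill (1983), which Akritas (2000) applied to Kaplan-Meier integrals of a fixed function. What we add is a remainder bound with absolute constants. It applies as it stands to an unbounded integrand whose support moves to infinity with $n$, which is the source of difficulty in the original proof.

Section \ref{results} states the theorem and this bound, and Section \ref{conclusion} comments on them. Section \ref{proofs} contains the proofs. The Appendix lists the classical results we use and proves one elementary limit. For simulations of $\gamhat$ we refer to Worms and Worms (2018).

\section{Assumptions and Statement of the results}\label{results}

The threshold is required to satisfy
\begin{equation}\label{condvn}
t_n\to\infty\qquad\mbox{and}\qquad v_n=n\Fbark(t_n)\Gbar(t_n)\to\infty .
\end{equation}
Write $\Fbark(x)=x^{-1/\gamma_k}l_k(x)$. The second order condition is that, for some $\rho_k\leq0$ and some positive $g\in RV_{\rho_k}$,
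\begin{equation}\label{ordre2}
\lim_{t\to\infty}\frac{l_k(tx)/l_k(t)-1}{g(t)}=h_{\rho_k}(x):=\int_1^x u^{\rho_k-1}du\qquad(x>0).
\end{equation}
Since $l_kg\in RV_{\rho_k}$, it is equivalent to require this for $x>1$ only.

\begin{theo}\label{main}
Assume (\ref{ordre1}), (\ref{condvn}) and (\ref{ordre2}). Suppose that $\sqrt{v_n}\,g(t_n)\to\lambda\in[0,\infty[$, that $r=\gamma_k/\gamma_C<1$, and that $\Fbark(x)/\Fbar(x)\to c\in[0,1]$ as $x\to\infty$. Then
\[
\sqrt{v_n}\,(\gamhat-\gamma_k)\ \stackrel{d}{\longrightarrow}\ \mathcal N(\lambda m,\sigma^2),
\]
where
\[
m=\frac{\gamma_k^2}{1-\gamma_k\rho_k}\qquad\mbox{and}\qquad
\sigma^2=\frac{\gamma_k^2}{(1-r)^3}\,(1+r^2-2cr).
\]
\end{theo}

\begin{rmk}
This is Theorem 1 of Worms and Worms (2018), as stated in their arXiv version, without their assumption that $n^{-\eta_0}v_n\to\infty$ for some $\eta_0>0$. The existence of the limit $c$ is implicit in their statement.
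\end{rmk}

\begin{rmk}
That version prints the rate as $\widehat v_n=n\Fbarnk(t_n)\Gbar(t_n)$, and treats it as $v_n$ in the proofs. Both readings are covered. Indeed $\bP(Z>t_n,\ \xi=k)\leq v_n/n$, so that $\bP(\widehat v_n=0)\geq(1-v_n/n)^n$. Hence $\widehat v_n\to\infty$ in probability forces $v_n\to\infty$. Relation (\ref{Delta}) below, which uses only (\ref{ordre1}), (\ref{condvn}) and $r<1$, then gives $\widehat v_n/v_n\to1$ in probability.
\end{rmk}

The probabilistic part of the proof is the next proposition, which does not involve regular variation. Let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable. To a function $\phi$ we associate
\[
\eta(\phi)=\frac{\phi(Z)\,\bI_{\xi=k}}{\Gbar(Z)},\qquad
\mu_\phi(s)=\frac1{\Fbar(s)}\int_s^\infty\phi\,d\Fk ,
\]
and
\begin{equation}\label{defvar}
\sigma^2(\phi)=\int\frac{\phi\,(\phi-2\mu_\phi)}{\Gbar}\,d\Fk+\int\frac{\mu_\phi^2}{\Gbar}\,dF .
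\end{equation}

\begin{prop}\label{linear}
Let $F$ and $G$ be continuous with $\Hbar>0$ on $[0,\infty[$, and let $2\leq p\leq3$. Let $\phi$ be a Borel function on $[0,\infty[$, bounded on bounded intervals, with $\|\eta(\phi)\|_p<\infty$. Then, for every $n\geq1$,
\[
n\int\phi\,d(\Fnk-\Fk)=\sum_{i=1}^nU_i+R_n ,
\]
where the $U_i$ are i.i.d.\ and centred, with $\bE U_1^2=\sigma^2(\phi)$ and $\|U_1\|_p\leq12\|\eta(\phi)\|_p$, and where
\begin{equation}\label{reste}
\bP\Big(|R_n|>L^2\,n^{1/p}\,\|\eta(\phi)\|_p\Big)\leq\frac8{\log L}+\frac{49}{L^2}\qquad\mbox{for every } L>1 .
\end{equation}
\end{prop}

\begin{rmk}
The right-hand side of (\ref{reste}) depends on $L$ alone. So, even when $\phi$ varies with $n$,
\[
n^{-1/2}R_n=O_{\bP}\big(n^{1/p-1/2}\|\eta(\phi)\|_p\big).
\]
The same quantity controls Lyapunov's condition for $n^{-1/2}\sum_iU_i$.
\end{rmk}

\section{Conclusion}\label{conclusion}

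Proposition \ref{linear} reduces the asymptotic normality of an Aalen-Johansen integral to a moment estimate and a variance computation, as for an ordinary sample mean. Its proof uses the product rule, the martingale isometry, and the inequalities of Doob, H\"older and Hardy. It needs no U-statistics, no empirical process theory, no martingale central limit theorem and no separate study of the far tail. As in the original theorem, the threshold is deterministic and $\gamma_k<\gamma_C$. When $\gamma_k>\gamma_C$, the variables $\eta(\phi_n)$ used below have infinite variance and the proposition does not apply.

\section{Proofs}\label{proofs}

We centre the logarithm at its conditional mean above the threshold, so that a single Aalen-Johansen integral carries the whole limit law. Set
\[
e(t)=\frac1{\Fbark(t)}\int_t^\infty\log(u/t)\,d\Fk(u),\qquad \gamma_{n,k}=e(t_n),\qquad \Delta_n=\frac{\Fbarnk(t_n)}{\Fbark(t_n)},
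\]
\[
\chi_n(u)=\Big(\frac{\Gbar(t_n)}{\Fbark(t_n)}\Big)^{1/2}\bI_{u>t_n},\qquad
\phi_n(u)=\big(\log(u/t_n)-\gamma_{n,k}\big)\,\chi_n(u).
\]
Then $\int\phi_n\,d\Fk=0$, and the definitions give
\begin{align}
\sqrt{v_n}\,\Delta_n\,(\gamhat-\gamma_{n,k})&=\sqrt n\int\phi_n\,d(\Fnk-\Fk),\label{num}\\
\sqrt{v_n}\,(\Delta_n-1)&=\sqrt n\int\chi_n\,d(\Fnk-\Fk).\label{den}
\end{align}
Besides Proposition \ref{linear}, we need two deterministic facts.

\begin{lem}\label{moments}
Assume (\ref{ordre1}), $t_n\to\infty$ and $r<1$, and fix $p\in\,]2,3]$ with $(p-1)r<1$.
\begin{itemize}
\item[(i)] We have $\|\eta(\chi_n)\|_2=O(1)$ and $n^{1/p-1/2}\|\eta(\phi_n)\|_p=O(v_n^{1/p-1/2})$.
\item[(ii)] If $\Fbark/\Fbar\to c$ at infinity, then $\sigma^2(\phi_n)\to\sigma^2$.
\end{itemize}
\end{lem}

\begin{lem}\label{bias}
Under (\ref{ordre1}) and (\ref{ordre2}), $(e(t)-\gamma_k)/g(t)\to m$ as $t\to\infty$.
\end{lem}

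\noindent{\it Proof of Theorem \ref{main}.} Apply Proposition \ref{linear} to $\chi_n$, with exponent $2$. By (\ref{den}) and Lemma \ref{moments}(i),
\begin{equation}\label{Delta}
\Delta_n=1+O_{\bP}(v_n^{-1/2}).
\end{equation}
Now apply it to $\phi_n$, with the exponent $p$ of Lemma \ref{moments}. Since $p>2$ and $v_n\to\infty$,
\[
n^{-1/2}R_n=O_{\bP}(v_n^{1/p-1/2})=o_{\bP}(1),\qquad
\sum_{i=1}^n\bE|n^{-1/2}U_i|^p=O(v_n^{1-p/2})\to0,\qquad \bE U_1^2\to\sigma^2 .
\]
By Lyapunov's theorem, (\ref{num}) converges in distribution to $\mathcal N(0,\sigma^2)$. Lemma \ref{bias} gives $\sqrt{v_n}(\gamma_{n,k}-\gamma_k)\to\lambda m$, and we conclude by (\ref{Delta}) and Slutsky's lemma. \hfill$\square$

\medskip
\noindent{\it Proof of Lemma \ref{bias}.} This is the usual bias computation for Hill's estimator, also made by Worms and Worms (2018). By Fubini's theorem, $e(t)=\int_1^\infty\Fbark(tx)/\Fbark(t)\,dx/x$. Therefore
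\[
\frac{e(t)-\gamma_k}{g(t)}=\int_1^\infty x^{-1/\gamma_k-1}\,\frac{l_k(tx)-l_k(t)}{l_k(t)g(t)}\,dx
\ \longrightarrow\ \int_1^\infty x^{-1/\gamma_k-1}h_{\rho_k}(x)\,dx=m .
\]
The convergence is dominated, by Proposition \ref{RV}(ii) with $\epsilon<1/\gamma_k$. \hfill$\square$

\subsection{Proof of Proposition \ref{linear}}

There are almost surely no ties, so $Y(Z_1),\ldots,Y(Z_n)$ is a permutation of $1,\ldots,n$. This fact is what makes the constants absolute. Define the hazard measures $d\Lambda_0=dG/\Gbar$ and $d\Lambda_j=dF^{(j)}/\Fbar$ for $1\leq j\leq K$, so that $\bP(Z\in ds,\ \xi=j)=\Hbar(s)\,d\Lambda_j(s)$. For $0\leq j\leq K$, let
\[
N_j(s)=\sum_{i=1}^n\bI_{Z_i\leq s,\ \xi_i=j},\qquad M_j(s)=N_j(s)-\int_0^sY\,d\Lambda_j .
\]
The $M_j$ are the usual counting process martingales, and the properties we need are recalled in Proposition \ref{mart}. Finally, put
\[
\tau=\max_iZ_i,\qquad Q(s)=\Gbar(s)/\Gbar_n(s^-)\quad(0\leq s\leq\tau).
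\]
We shall keep $Q$ unexpanded inside a stochastic integral, and use only the following bound on it.

\begin{lem}\label{weights}
There is a random variable $D\geq0$, with $\bE D\leq8$, such that
\[
|\log Q(s)|\leq D\,Y(s)^{-1/4}\qquad\mbox{for all } s\leq\tau .
\]
\end{lem}

Below we write $\eta=\eta(\phi)$ and $\mu=\mu_\phi$. The function $\mu$ is well defined, since $\int|\phi|\,d\Fk=\bE|\eta|<\infty$. Steps 1 and 2 adapt known devices to competing risks and to $L^p$: the martingale representation of Gill (1983) and Akritas (2000), and the operators of Ritov and Wellner (1988) and Efron and Johnstone (1990). Klaassen and Wellner (2020) survey the link between these operators and Hardy's inequality.

\medskip
\noindent{\it Step 1: an exact identity.} Let $f_0=0$, and $f_j=(\phi\,\bI_{j=k}-\mu)/\Gbar$ for $1\leq j\leq K$. The function $\mu$ is continuous and locally of bounded variation, with
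\[
d\mu=\frac{\mu\,dF-\phi\,d\Fk}{\Fbar}=-\Gbar\sum_jf_j\,d\Lambda_j .
\]
The product $\Fbar_n(s^-)\Gbar_n(s^-)$ telescopes to $Y(s)/n$. Hence, on $[0,\tau]$,
\begin{equation}\label{jumps}
n\Fbar_n(s^-)=\frac{Q(s)Y(s)}{\Gbar(s)},\qquad
n\,d\Fbar_n=-\frac Q{\Gbar}\sum_{j\geq1}dN_j,\qquad
n\,d\Fnk=\frac Q{\Gbar}\,dN_k .
\end{equation}
The product rule $d(\Fbar_n\mu)=\mu\,d\Fbar_n+\Fbar_n(s^-)\,d\mu$ now gives
\[
n\phi\,d\Fnk+n\,d(\Fbar_n\mu)=Q\sum_jf_j\,(dN_j-Y\,d\Lambda_j)=Q\sum_jf_j\,dM_j .
\]
Integrate over $[0,\tau]$ and use $\Fbar_n(0)\mu(0)=\int\phi\,d\Fk$. We obtain
\[
n\int\phi\,d(\Fnk-\Fk)=\sum_j\int_0^\tau f_j\,dM_j+R_n,
\]
where
\begin{equation}\label{defRn}
R_n=\sum_j\int_0^\tau(Q-1)f_j\,dM_j-n\Fbar_n(\tau)\mu(\tau).
\end{equation}

\medskip
\noindent{\it Step 2: the main term.} By the definition of $M_j$, we have $\sum_j\int_0^\tau f_j\,dM_j=\sum_iU_i$, where $(\zeta_i,U_i)$ is the value at the $i$-th observation of
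\[
\zeta=f_\xi(Z)=\eta-\delta\,\frac{\mu(Z)}{\Gbar(Z)},\qquad U=\zeta-\sum_j\int_0^Zf_j\,d\Lambda_j .
\]
Note that $\bE(\eta\,\bI_{Z>s})=\Fbar(s)\mu(s)$, and that $\bE(\zeta\mid Z=s)\,dH(s)=\Hbar(s)\sum_jf_j(s)\,d\Lambda_j(s)$. In terms of the Hardy operators of Proposition \ref{hardy}, this says that
\[
\mu(Z)/\Gbar(Z)=A\eta\qquad\mbox{and}\qquad U=\zeta-A^*\zeta .
\]
As $2\leq p\leq3$, it follows that
\begin{equation}\label{norms}
\|\mu(Z)/\Gbar(Z)\|_p\leq2\|\eta\|_p,\qquad\|\zeta\|_p\leq3\|\eta\|_p,\qquad\|U\|_p\leq12\|\eta\|_p .
\end{equation}
Proposition \ref{mart}, applied to a single observation, gives $\bE U=0$ and
\[
\bE U^2=\bE\zeta^2=\sum_{j\geq1}\int f_j^2\,\Gbar\,dF^{(j)}=\sigma^2(\phi).
\]

\medskip
\noindent{\it Step 3: the remainder.} Let $\omega=n^{1/p}\|\eta\|_p$ and $\Omega_L=\{D\leq\log L\}$. By Markov's inequality, $\bP(\Omega_L^c)\leq8/\log L$. By convexity, $L^x-1\leq Lx$ for $0\leq x\leq1$. So Lemma \ref{weights} shows that, on $\Omega_L$,
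\[
Q\leq L\qquad\mbox{and}\qquad|Q-1|\leq L\,Y^{-1/4}\qquad\mbox{throughout }[0,\tau].
\]
Let $B(s)=Q(s)-1$ if $s\leq\tau$ and $|Q(s)-1|\leq L\,Y(s)^{-1/4}$, and let $B(s)=0$ otherwise. This process is bounded. It is predictable, being a Borel function of the left-continuous adapted processes $Y(s)$, $\Gbar_n(s^-)$ and $\Gbar(s)$. Also $Y(\tau)=1$, so (\ref{jumps}) gives $n\Fbar_n(\tau)\leq n\Fbar_n(\tau^-)=Q(\tau)/\Gbar(\tau)$. By (\ref{defRn}) we thus have $|R_n|\leq|I|+J$ on $\Omega_L$, where
\[
I=\sum_j\int_0^\infty Bf_j\,dM_j,\qquad J=L\max_i\frac{|\mu(Z_i)|}{\Gbar(Z_i)} .
\]
The isometry (\ref{iso}), followed by H\"older's inequality with exponents $3$ and $3/2$, yields
\[
\bE I^2\leq L^2\,\bE\sum_iY(Z_i)^{-1/2}\zeta_i^2
\leq L^2\Big(\sum_{y\geq1}y^{-3/2}\Big)^{1/3}\,\bE\Big[\Big(\sum_i|\zeta_i|^3\Big)^{2/3}\Big].
\]
The series is at most $3$, and the $\ell^3$ norm of a vector is at most its $\ell^p$ norm. By Jensen's inequality and (\ref{norms}),
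\[
\bE I^2\leq2L^2\,\bE\Big[\Big(\sum_i|\zeta_i|^p\Big)^{2/p}\Big]\leq2L^2n^{2/p}\|\zeta\|_p^2\leq18L^2\omega^2 .
\]
Bounding the maximum in $J^p$ by a sum, we also get $\|J\|_2\leq\|J\|_p\leq2L\omega$ from (\ref{norms}). Hence $\|\,|I|+J\,\|_2\leq7L\omega$, and so $\bP(|I|+J>L^2\omega)\leq49/L^2$. Adding $\bP(\Omega_L^c)$ proves (\ref{reste}). \hfill$\square$

\subsubsection{Proof of Lemma \ref{weights}}

The lemma is a weighted form of the bound $\sup_{s\leq\tau}|\log Q(s)|=O_{\bP}(1)$ of Zhou (1991). Related rates on increasing intervals are in Cs\"org\H{o} (1996), and the treatment of a monotone weight follows Gill (1983).

Fix $s\leq\tau$. Since $\Lambda_0=-\log\Gbar$,
\[
\log Q(s)-\int_{[0,s[}\frac{dM_0}Y=\sum_{Z_i<s,\ \delta_i=0}\Big\{-\log\Big(1-\frac1{Y(Z_i)}\Big)-\frac1{Y(Z_i)}\Big\}.
\]
The numbers $Y(Z_i)$ in this sum are distinct integers $y>Y(s)\geq1$, and
\[
0\leq-\log\Big(1-\frac1y\Big)-\frac1y\leq\frac1{y-1}-\frac1y .
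\]
By telescoping, the sum lies between $0$ and $1/Y(s)$, and $1/Y(s)\leq Y(s)^{-1/4}$.

Now consider the martingale $S(u)=\int_0^{u\wedge\tau}Y^{-3/4}\,dM_0$, and put $S^*=\sup_u|S(u)|$. By Proposition \ref{mart},
\[
\bE[(S^*)^2]\leq4\sum_{y\geq1}y^{-3/2}\leq12 .
\]
On $[0,\tau]$, $Y^{-1/4}$ is a positive non-decreasing step function. Summation by parts therefore gives
\[
\Big|\int_{[0,s[}\frac{dM_0}Y\Big|=\Big|\int_{[0,s[}Y^{-1/4}\,dS\Big|\leq2S^*\,Y(s)^{-1/4}.
\]
We may thus take $D=1+2S^*$, for which $\bE D\leq1+2\sqrt{12}<8$. \hfill$\square$

\subsection{Proof of Lemma \ref{moments}}

Let $\bE_n^{(k)}$ denote expectation given $\{X>t_n,\ \cause=k\}$, and $\bE_n$ expectation given $\{X>t_n\}$. Lemma \ref{tail} of the Appendix applies to the first with $\theta=\gamma_k$, and to the second with $\theta=\gamma_F$. Taking $q_n=\log$ and $f=1$ there, along an arbitrary sequence of thresholds, shows that $e(t)\to\gamma_k$ as $t\to\infty$. Consequently the functions
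\[
a_n(x)=\log x-e(t_n),\qquad b_n(x)=\log x+e(t_nx)-e(t_n)
\]
satisfy $a_n(x)=\log x-\gamma_k+o(1)$ and $b_n(x)=\log x+o(1)$, uniformly in $x\geq1$.

\medskip
\noindent(i) We have
\[
\bE|\eta(\phi_n)|^p=\int\frac{|\phi_n|^p}{\Gbar^{\,p-1}}\,d\Fk
=\Big(\frac{v_n}n\Big)^{1-p/2}\,\bE_n^{(k)}\Big[|a_n(X/t_n)|^p\Big(\frac{\Gbar(t_n)}{\Gbar(X)}\Big)^{p-1}\Big].
\]
The last expectation has a finite limit by Lemma \ref{tail}, because $(p-1)/\gamma_C<1/\gamma_k$. In the same way, $\bE[\eta(\chi_n)^2]=\bE_n^{(k)}[\Gbar(t_n)/\Gbar(X)]\to1/(1-r)$.

\medskip
\noindent(ii) Let $\pi=\Fbark/\Fbar$. Since $\int\phi_n\,d\Fk=0$, the function $\mu_{\phi_n}$ vanishes on $[0,t_n]$. For $s>t_n$, writing $\log(u/t_n)=\log(u/s)+\log(s/t_n)$ gives
\[
\mu_{\phi_n}(s)=\pi(s)\,b_n(s/t_n)\,\chi_n(s).
\]
With $a_n$ and $b_n$ evaluated at $X/t_n$, the first integral in (\ref{defvar}) is therefore
\[
\bE_n^{(k)}\Big[a_n\big(a_n-2\pi(X)b_n\big)\frac{\Gbar(t_n)}{\Gbar(X)}\Big]
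\ \longrightarrow\ \gamma_k^2\int_0^\infty(y-1)(y-1-2cy)\,e^{-(1-r)y}\,dy .
\]
The second integral in (\ref{defvar}) equals
\[
\pi(t_n)\;\bE_n\Big[b_n^2\,\frac{f(X)}{f(t_n)}\Big],\qquad\mbox{where } f=\pi^2/\Gbar .
\]
The function $f$ is regularly varying with index $2/\gamma_F-2/\gamma_k+1/\gamma_C$. This index is less than $1/\gamma_F$, since $\gamma_k\leq\gamma_F$ and $\gamma_k<\gamma_C$. So the expectation has a finite limit, and the second integral tends to $0$ if $c=0$. If $c>0$, then $\gamma_F=\gamma_k$ and the index of $f$ is $1/\gamma_C$. In both cases the second integral tends to $c\gamma_k^2\int_0^\infty y^2e^{-(1-r)y}\,dy$. Adding the two limits,
\[
\sigma^2(\phi_n)\ \longrightarrow\ \gamma_k^2\int_0^\infty\big\{(y-1)^2+c\,(2y-y^2)\big\}e^{-(1-r)y}\,dy
=\frac{\gamma_k^2\,(1+r^2-2cr)}{(1-r)^3}=\sigma^2 .
\]
\hfill$\square$

\section{Appendix}

Propositions \ref{RV}, \ref{mart} and \ref{hardy} are textbook results, stated in the form used above. Lemma \ref{tail} is a routine consequence of the first of them.

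\begin{defi}\label{defRV}
A measurable, eventually positive function $f$ belongs to $RV_\alpha$ when $f(tx)/f(t)\to x^\alpha$ as $t\to\infty$, for each $x>0$.
\end{defi}

\begin{prop}\label{RV}
(de Haan and Ferreira (2006), Theorem B.1.4, Proposition B.1.9 and Theorem B.2.18.) Let $\epsilon>0$.
\begin{itemize}
\item[(i)] If $f\in RV_\alpha$, the convergence in Definition \ref{defRV} is locally uniform in $x$. Moreover $f(tx)/f(t)\leq2x^{\alpha+\epsilon}$ for all large $t$ and all $x\geq1$.
\item[(ii)] Let $l$ be measurable, $a$ positive and $\rho\leq0$, and suppose that $(l(tx)-l(t))/a(t)\to h_\rho(x)$ for each $x>0$. Then there is a constant $\kappa$ such that $|l(tx)-l(t)|\leq\kappa\,a(t)\,x^\epsilon$ for all large $t$ and all $x\geq1$.
\end{itemize}
\end{prop}

\begin{prop}\label{mart}
(Fleming and Harrington (1991), Chapters 1 and 2; Andersen et al.\ (1993), Chapter II.) Consider the filtration generated by the processes $s\mapsto\bI_{Z_i\leq s,\ \xi_i=j}$. Let $B_0,\ldots,B_K$ be predictable processes, bounded by a constant on each bounded interval, with $\bE\sum_iB_{\xi_i}(Z_i)^2<\infty$. Then $S(u)=\sum_j\int_0^uB_j\,dM_j$ is a centred martingale on $[0,\infty]$, and
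\begin{equation}\label{iso}
\bE[S(\infty)^2]=\bE\sum_j\int_0^\infty B_j^2\,Y\,d\Lambda_j=\bE\sum_{i=1}^nB_{\xi_i}(Z_i)^2 .
\end{equation}
By Doob's inequality, $\bE[\sup_uS(u)^2]\leq4\,\bE[S(\infty)^2]$.
\end{prop}

\begin{prop}\label{hardy}
(Hardy et al.\ (1952), Theorems 327 and 328.) Let $1<p<\infty$. For a random variable $W\in L^p$, put $w(s)=\bE(W\mid Z=s)$ and
\[
AW=\frac1{\Hbar(Z)}\int_Z^\infty w\,dH,\qquad A^*W=\int_0^Z\frac w{\Hbar}\,dH .
\]
Then $\|AW\|_p\leq\frac p{p-1}\|W\|_p$ and $\|A^*W\|_p\leq p\,\|W\|_p$.
\end{prop}

The cited theorems say that the maps sending $u$ to $v\mapsto v^{-1}\int_0^vu(x)\,dx$ and to $v\mapsto\int_v^1u(x)\,dx/x$ have norms at most $p/(p-1)$ and $p$ on $L^p(0,1)$. The form above follows by the substitution $v=\Hbar(s)$, because $\Hbar(Z)$ is uniformly distributed and $\|w(Z)\|_p\leq\|W\|_p$.

\begin{lem}\label{tail}
Let $T$ be a random variable with survival function in $RV_{-1/\theta}$, where $\theta>0$. Let $f\in RV_\alpha$ with $\alpha<1/\theta$, and let $t_n\to\infty$. Let $q_n$ be Borel functions on $[1,\infty[$ converging locally uniformly to a continuous function $q$, with $|q_n(x)|\leq\kappa(1+\log x)^3$ for a constant $\kappa$ and all large $n$. Then
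\[
\bE\Big[q_n(T/t_n)\,\frac{f(T)}{f(t_n)}\ \Big|\ T>t_n\Big]\ \longrightarrow\ \int_0^\infty q(e^{\theta y})\,e^{-(1-\alpha\theta)y}\,dy .
\]
\end{lem}

\noindent{\it Proof.} Let $T_n$ have the law of $T/t_n$ given $T>t_n$. Then $T_n$ converges in distribution to $e^{\theta E}$, where $E$ is standard exponential. By Proposition \ref{RV}(i), $u_n(x)=q_n(x)f(t_nx)/f(t_n)$ converges locally uniformly to $q(x)x^\alpha$. Hence $u_n(T_n)$ converges in distribution to $q(e^{\theta E})e^{\alpha\theta E}$.

Choose $\max(\alpha,0)<\beta<\beta'<1/\theta$. By Proposition \ref{RV}(i) again, for large $n$ and all $x\geq1$ we have $|u_n(x)|\leq\kappa'x^\beta$, with $\kappa'$ constant, and $\bP(T_n>x)\leq2x^{-\beta'}$. So the variables $u_n(T_n)$ are uniformly integrable for large $n$, and their expectations converge. \hfill$\square$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
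\item Aalen, O.O. and Johansen, S. (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. {\it Scand. J. Statist.} 5, 141--150.
\item Akritas, M.G. (2000). The central limit theorem under censoring. {\it Bernoulli} 6, 1109--1120.
\item Andersen, P.K., Borgan, {\O}., Gill, R.D. and Keiding, N. (1993). {\it Statistical Models Based on Counting Processes}. Springer.
\item Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A. (2007). Estimation of the extreme value index and extreme quantiles under random censoring. {\it Extremes} 10, 151--174.
\item Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behaviour. {\it J. Statist. Plann. Inference} 202, 31--56. arXiv:1804.06583.
\item Bladt, M. and {\O}hlenschl{\ae}ger, C. (2024). Censored and extreme losses: functional convergence and applications to tail goodness-of-fit. arXiv:2408.05862.
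\item Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.
\item Cs\"org\H{o}, S. (1996). Universal Gaussian approximations under random censorship. {\it Ann. Statist.} 24, 2744--2778.
\item de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. Springer.
\item Efron, B. and Johnstone, I.M. (1990). Fisher's information in terms of the hazard rate. {\it Ann. Statist.} 18, 38--62.
\item Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. {\it Bernoulli} 14, 207--227.
\item Fleming, T.R. and Harrington, D.P. (1991). {\it Counting Processes and Survival Analysis}. Wiley.
\item Gill, R.D. (1983). Large sample behaviour of the product-limit estimator on the whole line. {\it Ann. Statist.} 11, 49--58.
\item Hardy, G.H., Littlewood, J.E. and P\'olya, G. (1952). {\it Inequalities}, 2nd edition. Cambridge University Press.
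\item Klaassen, C.A.J. and Wellner, J.A. (2020). Hardy's inequality and its descendants. arXiv:2006.11818.
\item Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.
\item Ritov, Y. and Wellner, J.A. (1988). Censoring, martingales, and the Cox model. {\it Contemp. Math.} 80, 191--219.
\item Stute, W. (1995). The central limit theorem under random censorship. {\it Ann. Statist.} 23, 422--439.
\item Suzukawa, A. (2002). Asymptotic properties of Aalen-Johansen integrals for competing risks data. {\it J. Japan Statist. Soc.} 32, 77--93.
\item Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. {\it Extremes} 17, 337--358.
\item Worms, J. and Worms, R. (2018). Extreme value statistics for censored data with heavy tails under competing risks. {\it Metrika} 81, 849--889. arXiv:1701.05458 (January 2017).
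\item Zhou, M. (1991). Some properties of the Kaplan-Meier estimator for independent nonidentically distributed random variables. {\it Ann. Statist.} 19, 2266--2274.
\end{list}}

\end{document}
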